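# A Sharp Complexity Theory for Root Finding with Non-Isolated Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Lipschitz vector field satisfies a restricted secant inequality around a single zero, extragradient-type methods need $\mathcal O(\kappa\log(1/\epsilon))$ evaluations, where $\kappa$ is the condition number. We determine the complexity when the zeros form an arbitrary closed set and the inequality refers to the nearest zero. It is $\Theta(\kappa^2\log(1/\epsilon))$ for deterministic methods and $\Theta(\kappa^{4/3}\log(1/\epsilon))$ for randomized methods. The second rate is attained by the optimistic gradient iteration with an exponentially distributed learning rate, for which we prove concentration inequalities under local conditions and noise. Under local conditions, the separation between deterministic and randomized methods also holds for smooth min-max problems.

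## 1 Introduction

Equilibrium computation and adversarial training lead to equations $F(x)=0$ in which $F:\mathbb R^d\to\mathbb R^d$ is not a gradient. The simplest solver is the forward iteration
$$x_{n+1}=x_n-ag_n,\qquad g_n=F(x_n)+\xi_n,\tag{1}$$
with learning rate $a$ and sampling noise $\xi_n$. For a min-max problem, (1) is gradient descent-ascent.

The case of a single solution $x^*$ is well understood. Suppose that $F$ is $L$-Lipschitz and $\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$, and put $\kappa=L/\mu$. Without noise, (1) halves the error in $\mathcal O(\kappa^2)$ steps. The extragradient and optimistic methods need only $\mathcal O(\kappa)$ steps [4, 6], matching the lower bound for strongly monotone problems [17].

Overparameterized models, however, have curved sets $\mathcal X$ of solutions; see [14] for adversarial networks. For such sets, Ko and Li [10] imposed the secant inequality at the metric projection of $x$ onto $\mathcal X$. They analyzed stochastic gradient descent through a stopped supermartingale built from $\operatorname{dist}(x,\mathcal X)^2$. Related conditions appear in [12] and, for general fields, in [2]. This argument gives the bound $\mathcal O(\kappa^2)$ for (1) with any closed $\mathcal X$.

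The proofs of the $\mathcal O(\kappa)$ bound compare several iterates with the same solution, so they do not apply when the projection moves. The same obstacle is discussed for Nesterov's method in [8]. A lower bound of order $\kappa^2$ is proved in [7], but for a class in which Lipschitz continuity is dropped. As far as we know, the complexity for Lipschitz fields has remained undetermined between $\kappa$ and $\kappa^2$.

This paper closes the gap. Our starting point is a feature of the inequality of Ko and Li: a centered perturbation increases the expected squared distance by at most its variance, whatever the shape of $\mathcal X$. To make the discretization error behave in the same way, we use
$$x_{n+1}=x_n-aT_ng_n-a(g_n-g_{n-1}),\qquad g_0=0,\tag{2}$$
where the $T_n$ are independent exponential variables of mean one. The choice $T_n\equiv1$ would give the usual optimistic method [13, 16].

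| Solution set | Methods | Evaluations | Reference |
|---|---|---|---|
| One point | extragradient, optimistic | $\mathcal O(\kappa\log\frac1\epsilon)$ | [4, 6] |
| Closed | iteration (1) | $\mathcal O(\kappa^2\log\frac1\epsilon)$ | argument of [2, 10] |
| Convex | deterministic | $\mathcal O(\kappa\log(2\kappa)\log\frac1\epsilon)$ | Proposition 3.1 |
| Closed | deterministic | $\Theta(\kappa^2\log\frac1\epsilon)$ | Corollary 3.1 |
| Closed | randomized | $\Theta(\kappa^{4/3}\log\frac1\epsilon)$ | Corollary 3.1 |

*Table 1: Exact evaluations of $F$ needed to reduce the distance to $\mathcal X$ by a factor $\epsilon$.*

The contributions are the following.

- We prove stochastic stability and concentration inequalities for (2). They require assumptions only near $\mathcal X$, and no regularity of $\mathcal X$.
- We prove that (1) is optimal among deterministic methods and (2) among randomized methods, up to absolute constants.
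- We show that, under local assumptions, deterministic methods need $\Omega(\kappa^2)$ evaluations even for smooth min-max problems.

## 2 Preliminaries

### 2.1 Notation

The norm is Euclidean, and $\mathcal X\subset\mathbb R^d$ is nonempty and closed. We write
$$D(x)=\operatorname{dist}(x,\mathcal X)^2,\qquad N_r(\mathcal X)=\{x:D(x)\le r^2\},\qquad 0<r\le\infty .$$
The symbol $x_p$ denotes a nearest point to $x$ in $\mathcal X$, which need not be unique.

**Definition 2.1 (Algorithm).** An algorithm is given $d,L,\mu$ and $x_1$. It evaluates $F$ at $N$ adaptively chosen points and returns a point $\hat x$. It is *randomized* if its choices may also depend on a random seed. It *reaches accuracy $\epsilon$* if $\operatorname{dist}(\hat x,\mathcal X)\le\epsilon\operatorname{dist}(x_1,\mathcal X)$.

Neither the queries nor the output need lie in the span of earlier answers.

### 2.2 Assumptions

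**Assumption 2.1.** The field $F$ vanishes on $\mathcal X$ and is $L$-Lipschitz on $N_r(\mathcal X)$.

Let $\mathcal F_n$ be generated by $(\xi_k,T_k)_{k<n}$.

**Assumption 2.2.** Whenever $x_n\in N_r(\mathcal X)$,
$$\mathbb E[\xi_n\mid\mathcal F_n]=0,\qquad \mathbb E[\|\xi_n\|^2\mid\mathcal F_n]\le\sigma^2 .$$
The variable $T_n$ is independent of $(\mathcal F_n,\xi_n)$.

## 3 Root Finding with Local Secant Conditions

We first describe the conditions and the difficulty caused by a curved solution set. We then state the main results.

### 3.1 Secant conditions and their relations

We use two conditions from [10], with $F$ in place of a gradient: the local restricted secant inequality (LRSI) and the non-negative support condition (NNS). Both are required for all $x\in N_r(\mathcal X)$ and all projections $x_p$:
$$\langle F(x),x-x_p\rangle\ge\mu D(x),\tag{LRSI}$$
$$\langle F(x),x-x_p\rangle\ge h(x)\ge0.\tag{NNS}$$
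Here $0<\mu\le L$, and $h$ is measurable. Strong monotonicity implies LRSI with $\mathcal X$ a point, and LRSI is NNS with $h=\mu D$.

Non-uniqueness alone costs little. The following consequence of the proximal point method is proved in the Appendix.

**Proposition 3.1.** *Suppose that Assumption 2.1 and LRSI hold with $r=\infty$ and that $\mathcal X$ is convex. Then a deterministic algorithm reaches accuracy $\epsilon\le1/2$ with $\mathcal O(\kappa\log(2\kappa)\log(1/\epsilon))$ evaluations.*

The next example indicates why curvature changes the problem.

**Example 3.1 (A curve defined by an integral).** Consider the system $\dot u=1$, $\dot w=b(u)-\lambda w$, with $b$ bounded and $\lambda>0$. Its trajectories approach the curve $w=\psi(u)$ at rate $\lambda$, where
$$\psi(u)=\int_{-\infty}^ue^{-\lambda(u-t)}b(t)\,dt.\tag{3}$$
One evaluation of the field reveals one value of $b$. Locating the curve therefore requires integrating $b$ over a window of length about $1/\lambda$. Lemma 4.3 modifies this system so that the curve becomes the zero set and LRSI holds.

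### 3.2 Main results on convergence and complexity

**Theorem 3.1 (Stability and concentration).** *Let Assumptions 2.1 and 2.2 hold, and run (2) from $x_1\in N_r(\mathcal X)$. Put*
$$B_N=2D(x_1)+11a^2\sigma^2N,\qquad C_N=4B_N/r^2 .$$

*(i) If LRSI holds and $0<a\le1/(5L\kappa^{1/3})$, then for every $\epsilon>0$,*
$$\mathbb P\{D(x_N)>\epsilon\}\le\frac1\epsilon\left[8\Big(1-\frac{a\mu}2\Big)^{N-1}D(x_1)+\frac{72a\sigma^2}{\mu}\right]+C_N .$$

*(ii) If NNS holds and $0<a\le1/(5LN^{1/4})$, then for every $\epsilon>0$,*
$$\mathbb P\Big\{\min_{n\le N}h(x_n)>\epsilon\Big\}\le\frac{B_N}{2aN\epsilon}+C_N .$$

*In both cases, $x_1,\dots,x_N$ all lie in $N_r(\mathcal X)$ with probability at least $1-C_N$.*

For the lower bounds, consider all fields, in all dimensions, that satisfy Assumption 2.1 and LRSI with $r=\infty$ and $L/\mu=\kappa$. Let $N_{\rm det}(\kappa,\epsilon)$ be the least number of exact evaluations with which a deterministic algorithm reaches accuracy $\epsilon$ on every such field. Define $N_{\rm ran}(\kappa,\epsilon)$ likewise for randomized algorithms that succeed with probability at least $1/2$.

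**Theorem 3.2 (Lower bounds).** *There are absolute constants $c_0,\kappa_0,\epsilon_0>0$ such that, for $\kappa\ge\kappa_0$ and $0<\epsilon\le\epsilon_0$,*
$$N_{\rm det}(\kappa,\epsilon)\ge c_0\kappa^2\log\frac1\epsilon,\qquad N_{\rm ran}(\kappa,\epsilon)\ge c_0\kappa^{4/3}\log\frac1\epsilon .$$

**Corollary 3.1 (Optimal complexity).** *In the same range,*
$$N_{\rm det}(\kappa,\epsilon)=\Theta\Big(\kappa^2\log\frac1\epsilon\Big),\qquad N_{\rm ran}(\kappa,\epsilon)=\Theta\Big(\kappa^{4/3}\log\frac1\epsilon\Big).$$

**Remark 3.1.** The error bounds for randomized ODE solvers do not directly give the exponent $4/3$. Over time $1/L$, the flow $\dot x=-F(x)$ contracts the distance to $\mathcal X$ by $e^{-1/\kappa}$. A randomized Runge–Kutta scheme with $k$ evaluations has error of order $k^{-3/2}$ [11]. Making this error smaller than $1/\kappa$ yields the exponent $5/3$.

**Remark 3.2.** Without noise, Theorem 3.1(ii) gives the rate $LD(x_1)N^{-3/4}$ under NNS. This exponent is optimal, and deterministic methods cannot improve on $N^{-1/2}$. To see this, take $K=1$ and $h=\mu D$ in the proof of Theorem 3.2, where the queries stay a constant distance from $\mathcal X$.

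For $\min_x\max_y\Phi(x,y)$, the relevant field is the descent-ascent field $(\nabla_x\Phi,-\nabla_y\Phi)$. The fields used for Theorem 3.2 are not of this form, so we give a separate construction.

**Theorem 3.3 (Min-max problems).** *There are absolute constants $c_1,\kappa_1,L>0$ with the following property. Let $\kappa\ge\kappa_1$, and let a deterministic algorithm make at most $c_1\kappa^2$ evaluations of $(\Phi,\nabla\Phi)$ from $x_1=0$. Then there are a function $\Phi$ with $L$-Lipschitz gradient and a curve $\mathcal X$ of stationary points such that:*

- *the descent-ascent field satisfies LRSI on $N_{10}(\mathcal X)$ with $\mu=L/\kappa$;*
- *$\operatorname{dist}(x_1,\mathcal X)\le1$, while $\operatorname{dist}(\hat x,\mathcal X)\ge3/4$ and $\|\nabla\Phi(\hat x)\|\ge1$.*

On these problems $C_N\le0.08$. By Theorem 3.1, the iteration (2) reaches accuracy $\epsilon\le1/2$ with probability at least $0.9$ in $\mathcal O(\kappa^{4/3}\log(1/\epsilon))$ evaluations.

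## 4 Convergence Analysis

### 4.1 Stopped processes

Let $\tau=\inf\{n:x_n\notin N_r(\mathcal X)\}$ and $E_n=\{\tau>n\}$. The iterates up to time $\tau$ do not depend on the values of $F$ outside $N_r(\mathcal X)$. By Kirszbraun's extension theorem, we may therefore take $F$ to be $L$-Lipschitz on $\mathbb R^d$ when analyzing (2). In particular, $\|F\|^2\le L^2D$ everywhere.

Fix a Borel selection of the projection, and write $p_n=(x_n)_p$ and $D_n=D(x_n)$. Our Lyapunov function is
$$V_n=D_n+2a\langle g_{n-1},x_n-p_n\rangle+3\|e_n\|^2,\qquad e_n=a\big(F(x_n)-g_{n-1}\big).$$

### 4.2 Outline of the proof

For (1), the argument of [10] keeps $p_n$ fixed for one step and gives
$$\mathbb E[D_{n+1}\mid\mathcal F_n]\le D_n-2a\langle F(x_n),x_n-p_n\rangle+(aL)^2D_n+a^2\sigma^2.\tag{4}$$
For (2), we prove a similar inequality for $V_n$, with $(aL)^4$ in place of $(aL)^2$. The exponential step accounts exactly for the motion of the projection. Balancing $(aL)^4$ against $a\mu$ gives the exponent $4/3$. The stopping argument then follows [10].

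For the lower bounds, we hide the curve of Example 3.1. Against a deterministic method, the forcing $b$ vanishes at the queried times. Against a randomized method, it consists of $\lambda^{-4/3}$ bumps in independent directions. A chain of rescaled copies supplies the factor $\log(1/\epsilon)$.

Several tools come from earlier work. Exponential scaling of a step is used in [18] for nonsmooth minimization, and is related to the Poisson clocks of [5]. Bump functions are the classical tool for quadrature lower bounds [1]. Resisting oracles and chains that reveal one block at a time follow [15, 3]. The hidden direction in Theorem 3.3 is in the spirit of [9].

### 4.3 Some useful lemmas

**Lemma 4.1.** *Let $y,g\in\mathbb R^d$, let $T$ be exponential with mean one, and put $x=y-Tg$. Then*
$$\mathbb E\big[D(x)+2\langle g,x-x_p\rangle\big]=D(y).$$

*Proof.* The function $\varphi(t)=D(y-tg)$ is locally Lipschitz and grows at most quadratically. Suppose it is differentiable at $t$, and let $p$ be any projection of $y-tg$. The function $s\mapsto\|y-sg-p\|^2$ touches $\varphi$ from above at $t$, so $\varphi'(t)=-2\langle g,y-tg-p\rangle$. The expectation therefore equals $\int_0^\infty e^{-t}(\varphi-\varphi')\,dt=\varphi(0)$. ∎

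**Lemma 4.2.** *Let $\gamma=aL\le1/5$. Then $V_1\le\frac65D_1$, and for $n\le\tau$,*
$$\tfrac14D_n\le V_n\le2D_n+5\|e_n\|^2.\tag{5}$$
*On the event $E_n$,*
$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n-2a\langle F(x_n),x_n-p_n\rangle+24\gamma^4D_n-\|e_n\|^2+9a^2\sigma^2.\tag{6}$$

*Proof.* Write $F_n=F(x_n)$. Since $g_0=0$, we have $V_1\le(1+3\gamma^2)D_1$. In general,
$$V_n=D_n+2a\langle F_n,x_n-p_n\rangle-2\langle e_n,x_n-p_n\rangle+3\|e_n\|^2 .$$
The second term is at most $\frac25D_n$ in absolute value. The third is bounded in absolute value both by $\frac13D_n+3\|e_n\|^2$ and by $\frac12D_n+2\|e_n\|^2$. This proves (5).

Put $y_n=x_n-e_n-a\xi_n$, so that $x_{n+1}=y_n-T_nag_n$. We apply Lemma 4.1 conditionally on $(\mathcal F_n,\xi_n)$ and then use $D(y_n)\le\|y_n-p_n\|^2$:
$$\begin{aligned}\mathbb E\big[V_{n+1}-3\|e_{n+1}\|^2\mid\mathcal F_n\big]&=\mathbb E[D(y_n)\mid\mathcal F_n]\le\|x_n-p_n-e_n\|^2+a^2\sigma^2\\&=V_n-2a\langle F_n,x_n-p_n\rangle-2\|e_n\|^2+a^2\sigma^2.\end{aligned}\tag{7}$$
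Next, $x_{n+1}-x_n=-e_n-aT_nF_n-a(1+T_n)\xi_n$. Since $\mathbb ET_n^2=2$ and $\mathbb E(1+T_n)^2=5$,
$$\mathbb E\big[\|x_{n+1}-x_n\|^2\mid\mathcal F_n\big]\le2\|e_n\|^2+4\gamma^2D_n+5a^2\sigma^2 .$$
As $e_{n+1}=a(F_{n+1}-F_n)-a\xi_n$, it follows that
$$\mathbb E\big[\|e_{n+1}\|^2\mid\mathcal F_n\big]\le4\gamma^2\|e_n\|^2+8\gamma^4D_n+(2+10\gamma^2)a^2\sigma^2 .$$
Adding three times this inequality to (7) gives (6). ∎

We now construct the hard fields. Fix
$$c=1/20,\qquad\rho=c/16,\qquad0<\lambda\le1/8 .$$
Call $b:\mathbb R\to\mathbb R^m$ *admissible* if:

- $b$ is $c$-Lipschitz, $\|b\|\le c$, and the function $\psi$ in (3) satisfies $\|\psi\|\le c$;
- the direction $v=b/\|b\|$ is constant on each component of $\{b\ne0\}$.

Set $v=0$ where $b=0$. The derivative $\psi'=b-\lambda\psi$ is bounded by $2c$ and is $2c$-Lipschitz.

Let $\Gamma$ be the graph of $\psi$. Let $\pi$ denote projection onto the closed unit ball, in $\mathbb R^m$ or in $\mathbb R$. For $x=(u,w)\in\mathbb R\times\mathbb R^m$, define
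$$z=w-\psi(u),\qquad\chi=\min\{1,\|z\|/\rho\},\qquad P(x)=\big(0,\ \lambda w+w-\pi(w)\big),$$
$$H(x)=-\chi\cdot\big(1,\psi'(u)\big)+\big(0,\ \pi(\langle v(u),z\rangle)\,b(u)-\lambda\psi(u)\big).$$
The field $P$ does not depend on $b$, and $P+H=0$ on $\Gamma$. When $\|z\|\ge\rho$, the field $H$ equals
$$\bar H(x)=\big(-1,\ [\pi(\langle v(u),z\rangle)-1]\,b(u)\big).\tag{8}$$

**Lemma 4.3.** *For admissible $b$, the maps $z,P,H$ are Lipschitz with absolute constants, and $\|H\|\le2$. For every $x$ and every projection $x_p$ onto $\Gamma$, we have $\|z\|\le2\|x-x_p\|$ and*
$$\langle P(x)+H(x),x-x_p\rangle\ge\tfrac\lambda2\|x-x_p\|^2,\tag{9}$$
$$\langle P(x),x-x_p\rangle\ge\tfrac\lambda2\|x-x_p\|^2-\lambda c^2.\tag{10}$$

*Proof.* In the first assertion, only the term $\pi(\langle v,z\rangle)b$ needs comment. Over one component of $\{b\ne0\}$, it is a product of bounded Lipschitz maps. If $u,u'$ do not lie in a common component, then $b$ has a zero between them, so $\|b(u)\|+\|b(u')\|\le c|u-u'|$.

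Write $x_p=(t,\psi(t))$ and $x-x_p=(\delta,y)$. Minimality in $t$ gives $\delta=-\langle\psi'(t),y\rangle$. Hence
$$|\delta|\le2c\|y\|,\qquad\|z-y\|\le2c|\delta|\le4c^2\|y\|,\qquad\|x-x_p\|^2\le1.01\|y\|^2 .$$
In particular, $\|z\|\le2\|y\|\le2\|x-x_p\|$. The left side of (9) is $I_1+I_2+I_3+I_4$, where
$$I_1=\lambda\langle z,y\rangle,\qquad I_2=\langle w-\pi(w),y\rangle,$$
$$I_3=-\chi\langle\psi'(u)-\psi'(t),y\rangle,\qquad I_4=\pi(\langle v(u),z\rangle)\langle b(u),y\rangle .$$
We have $I_1\ge0.99\lambda\|y\|^2$. Since $\psi(t)$ lies in the unit ball,
$$I_2\ge\|w-\pi(w)\|^2\ge(\|y\|-2)_+^2 .$$
For (9), it suffices to show that $I_2+I_3+I_4\ge-0.12\lambda\|y\|^2$.

If $\|y\|\ge4$, then $|I_3|+|I_4|\le5c\|y\|\le\|y\|^2/4\le I_2$, as required.

Assume now that $\|y\|<4$, and put $\alpha=\|b(u)\|$. From $|\delta|\le(\alpha+c|\delta|+c\lambda)\|y\|$ we obtain
$$|\delta|\le2(\alpha+c\lambda)\|y\|.$$
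If $\alpha\le c\lambda$, then $|I_3|\le2c|\delta|\|y\|\le8c^2\lambda\|y\|^2$ and $|I_4|\le2c\lambda\|y\|^2$. These bounds add up to $0.12\lambda\|y\|^2$.

If $\alpha>c\lambda$, then $c|\delta|\le16c\alpha<\alpha$. Thus $b$ has no zero between $t$ and $u$. So $b(t)$ and $b(u)$ have the same direction $v$, and $\|b(t)\|\le2\alpha$. With $\eta=\langle v,y\rangle$, we get $|\delta|\le2\alpha|\eta|+c\lambda\|y\|$. Moreover,
$$|I_3|\le c|\delta||\eta|+4c^2\lambda\|y\|^2,\qquad I_4\ge\alpha\eta\,\pi(\eta)-\alpha|\eta|\|z-y\|\ge\tfrac14\alpha\eta^2-c|\delta||\eta|,$$
where the last step uses $|\eta|<4$ and $2\alpha\le1$. Consequently,
$$I_3+I_4\ge(\tfrac14-4c)\alpha\eta^2-6c^2\lambda\|y\|^2\ge-0.12\lambda\|y\|^2 .$$
This proves (9).

Finally, the left side of (10) is at least $\lambda\langle w,y\rangle\ge\lambda(\|y\|^2-c\|y\|)\ge\lambda(\frac34\|y\|^2-c^2)$. ∎

Take admissible functions $b_1,\dots,b_K$, with associated $\Gamma_j,H_j,z_j$. Put $s_j=\rho^{j-1}$, and write a point of $\mathbb R^{K(m+1)}$ as $x=(s_1x^1,\dots,s_Kx^K)$ with $x^j=(u^j,w^j)$. Define the $j$th block of $F$ by
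$$F^j(x)=s_j\big(P(x^j)+\theta_jH_j(x^j)\big),\tag{11}$$
where $\theta_1=1$ and, for $j\ge2$,
$$\theta_j=\min\big\{1,\ (2-2\|z_{j-1}(x^{j-1})\|/\rho)_+\big\}.$$

**Lemma 4.4.** *The field (11) is $L_0$-Lipschitz for an absolute constant $L_0$. It vanishes on $\mathcal X=\prod_js_j\Gamma_j$ and satisfies LRSI everywhere with $\mu=\lambda/4$. If $\|z_K(x^K)\|\ge\rho$, then*
$$\operatorname{dist}(x,\mathcal X)>\rho^K\operatorname{dist}(0,\mathcal X).$$

*Proof.* By Lemma 4.3, the increments of $F$ satisfy
$$\|\Delta F^j\|\le C\big(s_j\|\Delta x^j\|+s_{j-1}\|\Delta x^{j-1}\|\big)$$
for an absolute constant $C$, with the second term absent for $j=1$. Summing squares gives the Lipschitz bound. On $\mathcal X$ all $\theta_j$ equal one, so $F=0$.

Projection onto $\mathcal X$ acts block by block. With $d_j=\operatorname{dist}(x^j,\Gamma_j)$, convex combinations of (9) and (10) give
$$\langle F(x),x-x_p\rangle\ge\lambda\sum_js_j^2\big(\tfrac12d_j^2-c^2\mathbb I_{\{\theta_j<1\}}\big).$$
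If $\theta_j<1$, then $d_{j-1}\ge\rho/4$, so
$$c^2s_j^2\le16c^2s_{j-1}^2d_{j-1}^2\le\tfrac14s_{j-1}^2d_{j-1}^2 .$$
This proves LRSI. For the last claim, $\operatorname{dist}(0,\mathcal X)\le2c$, whereas $\operatorname{dist}(x,\mathcal X)\ge s_Kd_K\ge\rho^K/2$. ∎

### 4.4 Proofs of main results

*Proof of Theorem 3.1.* In case (i), $24\gamma^4\le a\mu\le1/5$. By (5), (6) and LRSI, on $E_n$ we have
$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n-a\mu D_n-\|e_n\|^2+9a^2\sigma^2\le\Big(1-\frac{a\mu}2\Big)V_n+9a^2\sigma^2 .$$
Hence $\mathbb EV_{N\wedge\tau}\le B_N$. Since $V_{n+1}\ge0$ on $E_n$ and $E_{n+1}\subset E_n$, iterating also gives
$$\mathbb E[D_N\mathbb I_{E_N}]\le4\,\mathbb E[V_N\mathbb I_{E_N}]\le8\Big(1-\frac{a\mu}2\Big)^{N-1}D_1+\frac{72a\sigma^2}\mu .$$

In case (ii), $24\gamma^4D_n\le V_n/(6N)$. Put
$$S_n=\mathbb EV_{n\wedge\tau}+2a\sum_{k<n}\mathbb E[h(x_k)\mathbb I_{E_k}].$$
By (6), $S_{n+1}\le(1+\frac1{6N})S_n+9a^2\sigma^2$. For $n\le N+1$, this yields
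$$S_n\le e^{1/6}\big(\tfrac65D_1+9a^2\sigma^2N\big)\le B_N .$$
Thus $\mathbb EV_{N\wedge\tau}\le B_N$ and $\mathbb E[\mathbb I_{E_N}\min_{n\le N}h(x_n)]\le B_N/(2aN)$.

In both cases, $V_\tau>r^2/4$ on $\{\tau\le N\}$, so $\mathbb P(E_N^c)\le C_N$. Markov's inequality on $E_N$ completes the proof. ∎

*Proof of Theorem 3.2.* Take $\epsilon_0=\rho$, $x_1=0$, and
$$\ell=\big\lfloor(\kappa/(4L_0))^{1/3}\big\rfloor,\qquad\lambda=\ell^{-3},\qquad K=\lfloor\log\epsilon/\log\rho\rfloor .$$
Choose $\kappa_0$ so that $\ell\ge2$. By Lemma 4.4, every field (11) belongs to the class with $L=L_0$ and $\mu=L_0/\kappa$. An output with $\|z_K\|\ge\rho$ fails to reach accuracy $\epsilon$.

We consider algorithms with $KQ$ queries, divided into $K$ stages of length $Q$. The output counts as an unanswered point at the end of stage $K$. Define $\bar F_j$ from (11) by replacing $H_j$ with $\bar H_j$ and setting $\theta_i=0$ for all $i>j$. Then
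$$\bar F_j(x)=F(x)\quad\text{whenever }\|z_i(x^i)\|\ge\rho\text{ for all }i\ge j.\tag{12}$$

*Deterministic algorithms.* Let $Q=\lfloor1/(2\lambda^2)\rfloor$ and $m=KQ+2$. In stage $j$, answer according to $\bar F_j$, using $(-1,0)$ as the value of $\bar H_j$. These answers involve only $b_1,\dots,b_{j-1}$.

At the end of the stage, let $U_j$ be the set of $u^j$-coordinates of its $Q$ queries. Choose a unit vector $v_j$ orthogonal to the $w^j$-components of all points produced so far, and set
$$b_j(u)=c\min\{\lambda,\operatorname{dist}(u,U_j)\}\,v_j .$$
Since $\int(\lambda-\operatorname{dist}(u,U_j))_+\,du\le Q\lambda^2\le1/2$, formula (3) gives $\psi_j=\beta_jv_j$ with $c/2\le\beta_j\le c$. Thus $b_j$ is admissible, and every point of stages $1,\dots,j$ has $\|z_j\|\ge c/2\ge\rho$.

The function $b_j$ vanishes on $U_j$. By (8) and (12), all the answers are therefore true values of the final field $F$. The output fails, so $N_{\rm det}>KQ$, which is of order $\kappa^2\log(1/\epsilon)$.

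*Randomized algorithms.* Let $M=\ell^4$ and $Q=\lfloor M/2\rfloor$. Split $\mathbb R^m$ into orthogonal subspaces $W_0,\dots,W_{M-1}$ of equal dimension $m'$. Draw independent uniform unit vectors $v_{j,k}\in W_k$, and set
$$b_j(u)=c\operatorname{dist}(u,\ell^{-1}\mathbb Z)\,v_{j,k(u)},\qquad k(u)=\lfloor\ell u\rfloor\bmod M .$$
This function has period $1/\lambda$, and each scalar bump has integral $c/(4\ell^2)$. Summing (3) over periods gives $\psi_j(u)=\sum_k\beta_k(u)v_{j,k}$, where the $\beta_k$ are deterministic and
$$\frac c{8\ell^2}\le\frac1{e-1}\cdot\frac c{4\ell^2}\le\beta_k(u)\le\frac e{e-1}\cdot\frac c{4\ell^2}\le\frac c{2\ell^2}.$$
Hence $\|\psi_j\|\le c/2$, and $b_j$ is admissible.

Run the algorithm with the answers $\bar F_j$ in stage $j$. Since $\langle v_{j,k},z_j\rangle=\langle v_{j,k},w^j\rangle-\beta_k(u^j)$, formula (8) shows that an answer depends only on the vectors of earlier blocks and on the single vector $v_{j,k(u^j)}$. Reveal these vectors to the algorithm with the answer.

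When a point of stage $j$ is chosen, each block $i\ge j$ still has at least $M/2$ unrevealed vectors. Given the seed and everything revealed so far, each of them is uniform. Let $w_k$ be the component of $w^i$ in $W_k$. For an unrevealed $v_{i,k}$, Chebyshev's inequality bounds the conditional probability of
$$\langle w_k,v_{i,k}\rangle>\tfrac12\|w_k\|$$
by $4/m'$. Take $m'=16KM(KQ+1)$. With probability at least $3/4$, none of these events occurs during the run.

In that case, every unrevealed vector satisfies $\|w_k-\beta_kv_{i,k}\|^2\ge\frac34\beta_k^2$. Each point of stage $j$ then has
$$\|z_i\|^2\ge\frac M2\cdot\frac34\cdot\frac{c^2}{64\ell^4}\ge\rho^2\qquad\text{for all }i\ge j .$$
By (12), the run coincides with the run on $F$, and its output fails. Averaging over the vectors, we find a fixed field on which the success probability is at most $1/4$. Therefore $N_{\rm ran}>KQ$, which is of order $\kappa^{4/3}\log(1/\epsilon)$. ∎

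*Proof of Corollary 3.1.* With $\sigma=0$ and $a=\mu/L^2$, inequality (4) gives $D_{n+1}\le(1-\kappa^{-2})D_n$. This is the deterministic upper bound. For the randomized one, apply Theorem 3.1(i) with $r=\infty$ and $a=1/(5L\kappa^{1/3})$. Accuracy $\epsilon$ is reached with probability at least $1/2$ once $N-1\ge10\kappa^{4/3}\log(16/\epsilon^2)$. ∎

*Proof of Theorem 3.3.* We will choose large absolute constants $A,B$ and a small absolute constant $\nu_0$, and then take $\lambda>0$ sufficiently small. Constants written $C$ or $\mathcal O(\cdot)$ do not depend on these choices.

*Construction.* Put $\nu=\nu_0\lambda$ and $\bar\nu=\sqrt{1-\nu^2}$. On $\mathbb R\times\mathbb R\times\mathbb R^m$, define
$$J(u,s,w)=(-\nu u+\bar\nu s,\ \bar\nu u+\nu s,\ w).$$
The map $J$ is an orthogonal reflection. In its orthonormal eigenbasis, $F=J\nabla\Phi$ is the descent-ascent field of $\Phi$.

Let $N+1\le1/(8A\lambda^2)$ and $m=N+2$. Run the algorithm for $N$ queries on $\Phi_0=s+\frac12\|w\|^2$. Let $U$ consist of the $u$-coordinates of the queries and the output, and let $v$ be a unit vector orthogonal to their $w$-components. Write $w=w'+zv$ with $w'\perp v$.

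Let $q$ be the indicator of $\{\operatorname{dist}(\cdot,U)>A\lambda\}$, convolved with a standard mollifier of radius $A\lambda$. Then $0\le q\le1$, $q=0$ on $U$, and
$$|q'|\le\frac C{A\lambda},\qquad|q''|\le\frac C{(A\lambda)^2},\qquad\int(1-q)\le\frac1{4\lambda}.$$
The function $\beta(u)=\lambda\int_u^\infty e^{-\lambda(t-u)}q(t)\,dt$ therefore satisfies
$$\tfrac34\le\beta\le1,\qquad\beta'=\lambda(\beta-q),\qquad|\beta'|\le\lambda,\qquad|\beta''|\le\lambda^2+C/A .$$

Choose compactly supported functions $\zeta,\omega,\varphi$ with Lipschitz derivatives such that:

- $\zeta=1$ on $[-11,11]$;
- $\omega(z)=z|z|/2$ on $[-11,\frac14]$, $\omega$ is nondecreasing on $[\frac14,\frac12]$, and $\omega=1$ on $[\frac12,12]$;
- $\varphi(t)=t$ for $|t|\le B$, and $|\varphi'|\le1$ everywhere.

Only $\varphi$ depends on $B$. Define
$$\Phi=s+\tfrac12\|w'\|^2-\zeta(s)\omega(z)R-\lambda^2q(u)\varphi(z/\lambda),\qquad R=200+s-\tfrac12s^2-\tfrac12(z-\beta(u))^2 .$$
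The bounds above show that $\nabla\Phi$ has a Lipschitz constant $L$ independent of $\lambda$, $m$ and $U$. The gradient vanishes on $\mathcal X=\{(t,0,\beta(t)v):t\in\mathbb R\}$, and $\operatorname{dist}(0,\mathcal X)\le1$.

At points with $z=0$ and $u\in U$, the values and gradients of $\Phi$ and $\Phi_0$ agree. The algorithm thus has the same run on $\Phi$. Its output satisfies $\operatorname{dist}(\hat x,\mathcal X)\ge3/4$ and $\|\nabla\Phi(\hat x)\|\ge1$.

*Verification of LRSI.* Let $x\in N_{10}(\mathcal X)$ have projection $(t,0,\beta(t)v)$. Put $y=z-\beta(t)$, so that $\delta:=u-t=-\beta'(t)y$. Then $\langle F(x),x-x_p\rangle=\|w'\|^2+I$, where
$$I=\Phi_zy+\Phi_s(\bar\nu\delta+\nu s)+\Phi_u(\bar\nu s-\nu\delta).$$

If $z\ge1/2$, then $\Phi_s=s$, $\Phi_z=y(1+\mathcal O(\lambda^2))$ and $\Phi_u=\mathcal O(\lambda|y|)$. For small $\lambda$,
$$I\ge y^2+\nu s^2-C\lambda|sy|-C\lambda^2y^2\ge\tfrac12y^2+\tfrac\nu2s^2 .$$
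Hence $\langle F(x),x-x_p\rangle\ge\frac\nu2D(x)$.

If $z<1/2$, then $-10\le y\le-1/4$. Here $-\Phi_z=G+\lambda q(u)\varphi'(z/\lambda)$, with
$$G=\omega'(z)R+\omega(z)(\beta(u)-z).$$
We have $R\ge79$ on $N_{10}(\mathcal X)$. Thus $G\ge(79-55)|z|$ for $z\le1/4$, while $G\ge1/128$ for $1/4\le z<1/2$. In both cases $G\ge|z|/64$.

The bounds $|\omega(z)|\le C|z|$ and $|\delta|\le10\lambda$ give
$$\Phi_s=1+\mathcal O(|z|),\qquad|\Phi_u|\le C(\lambda+A^{-1})|z|,$$
$$\bar\nu\beta'(t)\Phi_s=\beta'(u)+\mathcal O(\lambda|z|+\lambda^3+\lambda/A).$$
Since $\varphi'(z/\lambda)=1$ for $|z|\le B\lambda$,
$$\lambda q(u)\varphi'(z/\lambda)+\beta'(u)=\lambda\beta(u)-\lambda q(u)\big(1-\varphi'(z/\lambda)\big)\ge\tfrac34\lambda-2|z|/B .$$
Substituting these estimates and $\delta=\beta'(t)|y|$ into $I$, we obtain
$$I\ge\frac{|z|}{256}+\frac{3\lambda}{16}-C\Big(\lambda+\frac1A+\frac1B\Big)|z|-C\Big(\lambda^2+\frac1A+\nu_0\Big)\lambda .$$
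For $A,B$ large and $\nu_0,\lambda$ small, this is at least $\lambda/8\ge\lambda D(x)/800$.

Thus LRSI holds with $\mu=\lambda\min\{\nu_0/2,1/800\}$. Choosing $\lambda$ so that $\mu=L/\kappa$ allows $N$ of order $\kappa^2$. ∎

## 5 Summary and Discussions

We have determined the dimension-free complexity of finding non-isolated zeros of Lipschitz fields under the restricted secant inequality. With a curved solution set, no deterministic method improves the order of the forward iteration. One exponential multiplier in the optimistic method lowers the exponent from $2$ to the optimal value $4/3$.

The hard instances have unbounded solution sets, and their dimension grows with the number of queries. We do not determine the complexity in fixed dimension. For min-max problems, we have proved the deterministic lower bound under local conditions, but not a matching randomized one. The symmetry of the Hessian might permit an exponent below $4/3$ there.

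## Appendix

*Proof of Proposition 3.1.* Fix $x\notin\mathcal X$, and let $y$ be the fixed point of the $\frac12$-contraction $y\mapsto x-F(y)/(2L)$. Then $y\notin\mathcal X$. Put $v=(y-y_p)/\|y-y_p\|$. By convexity, $\mathcal X$ lies in the half-space $\langle v,\cdot-y_p\rangle\le0$. Therefore LRSI gives
$$\operatorname{dist}(x,\mathcal X)\ge\langle v,x-y_p\rangle\ge\Big(1+\frac1{2\kappa}\Big)\operatorname{dist}(y,\mathcal X).$$
Also $\|x-y\|=\|F(y)\|/(2L)\le\frac12\operatorname{dist}(x,\mathcal X)$. Starting from $x$, we can thus approximate $y$ within $\operatorname{dist}(x,\mathcal X)/(6\kappa)$ by $\lceil\log_2(3\kappa)\rceil$ iterations of the contraction. The resulting point is within $(1-\frac1{6\kappa})\operatorname{dist}(x,\mathcal X)$ of $\mathcal X$. Repeating this step $\lceil6\kappa\log(1/\epsilon)\rceil$ times proves the claim. ∎
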